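# Optimal Rates for Nonnegative Tensor Completion via Randomized Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bugg, Chen and Aswani complete a bounded tensor of nonnegative rank $k$ by optimizing over a 0-1 polytope. From $n$ samples they guarantee squared error of order $k^2\sqrt{\rho/n}$, where $\rho$ is the sum of the dimensions. We show that their convex program, followed by clipping and averaging, has error of order $\sigma\sqrt{k\rho/n}+k\rho/n$ at noise level $\sigma$. This lowers the sample complexity from $k^4\rho$ to the optimal $k\rho$ with the same separation oracle, and it is minimax optimal for noiseless data. We then determine the minimax rate up to absolute constants for every order, shape, sample size and noise level, over a wide range of ranks. The rate exceeds the parameter count $k\rho/n$ by an explicit factor. This factor is at most of order $\log\log(n/k\rho)$ however large the order is, and it can be that large.

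## 1 Introduction

A tensor of order $p\ge2$ with dimensions $r_1\ge\cdots\ge r_p\ge2$ has one entry for each index in $\mathcal R=[r_1]\times\cdots\times[r_p]$. If it is a sum of $k$ nonnegative rank-1 tensors, then $k\rho$ numbers describe it, where $\rho=\sum_l r_l$. This paper asks how closely the cost of completing such a tensor follows that count.

The data are $n$ independent copies $(x\langle i\rangle,y\langle i\rangle)$ of a pair $(x,y)$. The index $x$ has an arbitrary unknown distribution $P$ on $\mathcal R$, and the unknown tensor $\varphi$ satisfies
$$
\mathbb E(y\mid x)=\varphi_x,\qquad |y-\varphi_x|\le\sigma,\qquad 0\le\varphi\le\mu. \tag{1}
$$
The error of an estimate $\psi$ is $\|\psi-\varphi\|_P^2=\sum_xP(x)(\psi_x-\varphi_x)^2$. Its prediction error $\mathbb E(y-\psi_x)^2$ is at most $\sigma^2+\|\psi-\varphi\|_P^2$.

### 1.1 Past Approaches to Nonnegative Completion

Bugg et al. (2021) introduced a norm $\|\cdot\|_+$ whose unit ball is a 0-1 polytope. They minimize squared loss over a ball of this norm by a Frank-Wolfe method with an integer programming oracle. For $n\le2^\rho$ and fixed confidence, their Corollary 4.3 bounds the prediction error by
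$$
\sigma^2+C(\mu k+\sigma)^2\sqrt{\rho/n}. \tag{2}
$$
Pan et al. (2022) accelerated the algorithm, and Chen et al. (2024) extended (2) to a class of signed tensors. The latter authors note that (2) matches the information-theoretic rate when $k=O(1)$, and they suggest that it may be loose because its proof does not exploit nonnegativity. The convex programs of Ghadermarzy et al. (2017) apply to signed tensors, with a power of the rank that grows with $p$.

Better dependence on the rank is known for nonconvex estimators under uniform sampling. For order three, Jain et al. (2017) obtain error of order $(k\rho/n)\log\max\{r_1,k\}$. Zhang and Ng (2020) prove upper and lower bounds that differ by a logarithm for a related nonnegative factorization. For nonnegative rank $k$ and Poisson or Bernoulli data, López et al. (2024) reach relative error $\gamma$ from $c(p)\,k\rho\log^{p+2}(r_1)/\gamma^2$ samples. They leave the true logarithmic dependence open. The covering numbers of Zhang and Kileel (2023) apply to all low-rank tensors, but carry logarithms of the degree and of the ambient dimension.

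### 1.2 Contributions

Our first result concerns the convex program and oracle of Bugg et al. We clip its solutions at $\mu$ and average them over subsamples. The resulting error is at most
$$
C\Big(\mu\sigma\sqrt{k\rho/n}+\mu^2k\rho/n\Big). \tag{3}
$$
Even a single clipped solution has error at most $C\mu(\mu+\sigma)\sqrt{k\rho/n}$.

Our second result is the exact minimax rate. Write $\log_+=\max\{\log,0\}$ and define
$$
H(t)=\sum_{l=1}^p r_l\log\big(1+\min\{l,t\}\big)\quad(t\ge1),\qquad L=1+\log_+\frac{\mu^2n}{(\mu+\sigma)^2k\rho}.
$$
We prove that the minimax error for nonnegative rank $k$ is of order
$$
\min\Big\{\mu^2,\ \frac kn\big(\mu^2\rho+\sigma^2H(L)\big)\Big\}. \tag{4}
$$
The upper bound holds for every $k$. The lower bound holds for $k\le r_2r_4r_6\cdots$, the product of the even-numbered dimensions. For equal dimensions, $H(L)$ is of order $\rho\log(1+\min\{p,L\})$.

The table gives the resulting sample sizes for a small error $\gamma\mu^2$, up to absolute constants.

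| Result | Subproblem | $\sigma=\mu$ | $\sigma=0$ |
|---|---|---|---|
| Bugg et al. (2021) | 0-1 separation | $k^4\rho/\gamma^2$ | $k^4\rho/\gamma^2$ |
| Theorem 4.2(a) | 0-1 separation | $k\rho/\gamma^2$ | $k\rho/\gamma$ |
| Theorem 4.2(b) | larger integer program | $kH(\log(e/\gamma))/\gamma$ | $k\rho/\gamma$ |
| Theorem 4.4 (lower bound) | any | $kH(\log(e/\gamma))/\gamma$ | $k\rho/\gamma$ |

Nonnegativity enters in two main ways. First, a clipped point of the polytope is a Lipschitz function of an average of unions of $2k$ boxes. Second, randomized rounding of the factors replaces the degree-$p$ parametrization by polynomials whose degree depends only on the accuracy.

The supporting devices are adapted from earlier work. Sampling from a convex hull is Maurey's method (Pisier, 1981), and randomized rounding goes back to Raghavan and Thompson (1987). Bounding entropy through local Taylor polynomials follows Yomdin and Comte (2004), and our packing argument is the rank method (see Alon, 2009). The subsampling scheme adapts that of Hanneke (2016); see also Larsen (2023).

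## 2 Rounding of Nonnegative Tensors

From now on we divide $y$, $\varphi$ and $\sigma$ by $\mu$, so that $\mu=1$. We put $\tau=k\rho/n$ and $\omega=(1+\sigma)^2\tau$, which gives $L=1+\log_+(1/\omega)$. The letters $c,C$ denote positive absolute constants that may change between uses. The function $H$ is nondecreasing, and
$$
H(t)\ge\rho\log2,\qquad H(at)\le H(t)+\rho\log a\quad\text{for }a\ge1. \tag{5}
$$

For a distribution $Q$ on $\mathcal R$, we write $Q\psi$, $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ for the mean, inner product and norm in $L^2(Q)$. A subscript $n$ denotes an average over the sample. The clipped version of a nonnegative tensor is $\overline\psi_x=\min\{\psi_x,1\}$.

Let $\mathcal S_1$ be the set of indicators of boxes $A_1\times\cdots\times A_p\subseteq\mathcal R$. It contains $0$ and has at most $2^\rho$ elements. As in Bugg et al., let $\mathcal C_\lambda=\lambda\operatorname{conv}(\mathcal S_1)=\{\psi:\|\psi\|_+\le\lambda\}$. Define a polynomial map in $k\rho$ variables by
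$$
\Psi(\theta)_x=\sum_{j=1}^k\prod_{l=1}^p\theta^{(j,l)}_{x_l},\qquad \mathcal N_k=\Psi\big([0,1]^{k\rho}\big).
$$
We call the $kr_l$ variables attached to mode $l$ the $l$-th *block*. The map $\Psi$ has degree one in each block. Our two classes of targets are
$$
\mathcal T_k=\{\varphi:\operatorname{rank}_+(\varphi)\le k,\ \|\varphi\|_{\max}\le1\},\qquad 
\mathcal K_k=\{\varphi\in\mathcal C_k:\|\varphi\|_{\max}\le1\}.
$$
Each rank-1 term of a tensor in $\mathcal T_k$ has entries at most one, so its factors can be rescaled into $[0,1]$. Together with Proposition 2.1 of Bugg et al., this gives $\mathcal T_k\subseteq\mathcal N_k\subseteq\mathcal C_k$.

### 2.1 Rounding the Factors

Perturbing the factors independently produces a variance that grows with neither $k$ nor $p$. We will need this for complex perturbations.

**Proposition 2.1.** *Let $\theta\in[0,1]^{k\rho}$ and $t\in[0,1]$. Suppose $w\in\mathbb C^{k\rho}$ has independent coordinates with $\mathbb Ew_a=\theta_a$ and $\mathbb E|w_a-\theta_a|^2\le t\theta_a(1-\theta_a)$. Then for every $x$,*
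$$
\mathbb E\Psi(w)_x=\Psi(\theta)_x,\qquad \mathbb E|\Psi(w)_x-\Psi(\theta)_x|^2\le t\,\Psi(\theta)_x.
$$

*Proof.* The first claim follows from independence. For the second, put $h(a)=t+(1-t)a$, so that $\mathbb E|w_a|^2\le\theta_ah(\theta_a)$. For $a,b\in[0,1]$,
$$
h(ab)-h(a)h(b)=t(1-t)(1-a)(1-b)\ge0.
$$
Hence a product of distinct coordinates of $w$ with mean $v$ has second moment at most $vh(v)$, and so has variance at most $tv$. The $k$ products in $\Psi(w)_x$ are independent, so their variances add. ∎

**Remark 2.2.** Define the *$q$-rounding* $\vartheta$ of $\theta$ by drawing $q\vartheta_a\sim\operatorname{Bin}(q,\theta_a)$ independently. It satisfies the hypothesis with $t=1/q$, and $\Psi(\vartheta)$ lies in the finite set $\mathcal N_{k,q}=\Psi(\{0,1/q,\ldots,1\}^{k\rho})$.

### 2.2 Reducing the Degree

A grid with only ten levels gives exponentially accurate approximations, provided that we expand around the rounded point.

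**Proposition 2.3.** *For every integer $D\ge1$ there is a family of at most $10^{k\rho}$ polynomial maps $F:\mathbb R^{k\rho}\to\mathbb R^{\mathcal R}$, of total degree at most $D$ and degree at most one in each block, with the following property. For every $\psi\in\mathcal N_k$ and every distribution $Q$, some $F$ in the family and some $\theta$ satisfy*
$$
\|\psi-F(\theta)\|_Q^2\le4^{-D}\,Q\psi.
$$

*Proof.* For $\vartheta\in\{0,1/9,\ldots,1\}^{k\rho}$, let $F_\vartheta$ be the Taylor polynomial of $\Psi$ of degree $D$ at $\vartheta$. These maps satisfy the degree bounds.

Write $\psi=\Psi(\theta)$ with $\theta\in[0,1]^{k\rho}$, and let $\vartheta$ be the $9$-rounding of $\theta$. Fix $x$ and expand
$$
\Psi\big(\vartheta+z(\theta-\vartheta)\big)_x=\sum_{m\ge0}c_mz^m.
$$
Then $\psi_x-F_\vartheta(\theta)_x=\sum_{m>D}c_m$.

The argument of $\Psi$ above equals $\theta+(1-z)(\vartheta-\theta)$. When $|z|=2$ we have $|1-z|^2\le9$, so Proposition 2.1 applies with $t=1$ and gives $\mathbb E|\sum_mc_mz^m-\psi_x|^2\le\psi_x$. Averaging over the circle $|z|=2$ and using Parseval's identity, we get $\sum_{m\ge1}4^m\mathbb Ec_m^2\le\psi_x$. By Cauchy-Schwarz,
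$$
\mathbb E\Big(\sum_{m>D}c_m\Big)^2\le\psi_x\sum_{m>D}4^{-m}\le4^{-D}\psi_x.
$$
Now average over $x\sim Q$ and choose a value of $\vartheta$ for which the error is at most its mean. ∎

## 3 Measures of Statistical Complexity

Let $\epsilon_i$ be independent uniform signs, and let $\xi_i$ be independent centered variables in $[-\sigma,\sigma]$. Besides Dudley's entropy integral, we use four standard inequalities.

* **Contraction** (Meir and Zhang, 2003). If $|a_i(t)-a_i(t')|\le|b_i(t)-b_i(t')|$ for all $i,t,t'$, then $\mathbb E\sup_t\sum_i\epsilon_ia_i(t)\le\mathbb E\sup_t\sum_i\epsilon_ib_i(t)$.
* **Finite classes** (Massart, 2000). For $M$ vectors $h$ of Euclidean norm at most $R$, we have $\mathbb E\max_h\sum_i\xi_ih_i\le\sigma R\sqrt{2\log M}$.
* **Convex concentration** (Boucheron et al., 2013, Theorem 6.10). If $f$ is convex and $R$-Lipschitz, then $\Pr(f(\xi)>\mathbb Ef(\xi)+t)\le\exp(-t^2/(8\sigma^2R^2))$.
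* **Talagrand's inequality** (Bartlett et al., 2005, Theorem 2.1). Let $S$ be the empirical distribution of $m$ independent draws from $P$. For a class of $[0,1]$-valued functions with variances at most $v$, with probability at least $1-e^{-u}$,
$$
\sup_f(Pf-Sf)\le4\,\mathbb E\sup_f\frac1m\sum_{i=1}^m\epsilon_if(x\langle i\rangle)+\sqrt{\frac{2vu}m}+\frac{4u}{3m}. \tag{6}
$$

### 3.1 Stochastic Complexity of the Clipped Polytope

The Rademacher complexity of $\mathcal C_k$ is proportional to $k$. After clipping it grows at most like $\sqrt k$.

**Proposition 3.1.** *For any indices $x\langle i\rangle$, real weights $w_i$, and $1$-Lipschitz functions $f_i$ on $[0,1]$,*
$$
\mathbb E\sup_{\psi\in\mathcal C_k}\sum_i\epsilon_iw_if_i\big(\overline\psi_{x\langle i\rangle}\big)\le5\Big(k\rho\sum_iw_i^2\Big)^{1/2}.
$$

*Proof.* Let $g(t)=(1-t/(2k))^{2k}$. This function decreases on $[0,k]$, and $|g'|\ge(1-1/(2k))^{2k-1}\ge1/e$ on $[0,1]$. Therefore
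$$
|\min\{t,1\}-\min\{t',1\}|\le e\,|g(t)-g(t')|\qquad\text{for }t,t'\in[0,k].
$$
By contraction, the quantity to be bounded is at most $e\,\mathbb E\sup_\psi\sum_i\epsilon_iw_ig(\psi_{x\langle i\rangle})$.

Since $0\in\mathcal S_1$, the tensor $\psi/(2k)$ is the mean of a random element of $\mathcal S_1$. Independent copies $b^1,\ldots,b^{2k}$ of this element satisfy $g(\psi_x)=\mathbb E\prod_j(1-b^j_x)$ for all $x$. Thus $g(\psi)$ lies in the convex hull of a fixed set of at most $2^{2k\rho}$ tensors with 0-1 entries. The finite class bound now gives the result, because $e\sqrt{4\log2}<5$. ∎

We use the weights to compare population and empirical errors in one fixed direction. Write $d_\psi=|\overline\psi-\varphi|$, taken entrywise.

**Proposition 3.2.** *Fix $w,\varphi\in[0,1]^{\mathcal R}$, and let $S$ be the empirical distribution of $m$ independent draws from $P$. Define*
$$
Y=\sup_{\psi\in\mathcal C_k}\Big(\langle w,d_\psi\rangle_P-\tfrac15\|w\|_P^2-5\|d_\psi\|_S^2\Big)_+.
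$$
*Then $\Pr\big(Y>C(k\rho+u)/m\big)\le2e^{-u}$ for all $u>0$.*

*Proof.* Apply (6) to the functions $wd_\psi$, whose variances are at most $\|w\|_P^2$. By Proposition 3.1 and Jensen's inequality, the expectation in (6) is at most $5\|w\|_P\sqrt{k\rho/m}$. So with probability at least $1-e^{-u}$, every $\psi\in\mathcal C_k$ satisfies
$$
\langle w,d_\psi\rangle_P\le\langle w,d_\psi\rangle_S+\tfrac1{10}\|w\|_P^2+C(k\rho+u)/m.
$$
Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb E\exp(m\|w\|_S^2)\le\exp(2m\|w\|_P^2)$. Hence $\|w\|_S^2\le2\|w\|_P^2+u/m$ with probability at least $1-e^{-u}$. Combine these bounds with $\langle w,d_\psi\rangle_S\le\frac1{20}\|w\|_S^2+5\|d_\psi\|_S^2$. ∎

### 3.2 Local Entropy of Low-Rank Tensors

The function $H$ arises from counting monomials after the degree has been reduced.

**Proposition 3.3.** *Let $\varphi\in[0,1]^{\mathcal R}$, let $Q$ be any distribution, and let $0<\eta\le s$. Suppose $M$ tensors in $\mathcal N_k$ are within distance $s$ of $\varphi$ and at least $\eta$ apart, both in $\|\cdot\|_Q$. Then*
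$$
\log M\le Ck\big[\rho\log(2s/\eta)+H(1+\log_+s^{-2})\big].
$$

*Proof.* Put $d=k\rho$, and let $D$ be the least positive integer with $4^{-D}(1+s)\le\eta^2/16$. Since $(1+s)/\eta^2\le2(s/\eta)^2\max\{1,s^{-2}\}$, we have $D\le C(s/\eta)(1+\log_+s^{-2})$. By (5), it suffices to prove
$$
\log M\le Cd\log(2s/\eta)+4kH(D). \tag{7}
$$

Each of the $M$ tensors has $Q$-mean at most $1+s$, so Proposition 2.3 approximates it within $\eta/4$. By pigeonhole, the image of one map $F$ contains $N\ge10^{-d}M$ points $z_a=F(\theta^a)$ whose pairwise distances lie in $[\eta/2,3s]$. We may assume $\log N\ge d$, since otherwise (7) holds. Define
$$
T=2\big\lceil36(s/\eta)^2\log N\big\rceil,\qquad f_a(\theta)=\Big(1-\frac{\|F(\theta)-z_a\|_Q^2}{9s^2}\Big)^{T/2}.
$$
The matrix $(f_a(\theta^b))$ has unit diagonal and off-diagonal entries in $[0,1/N]$. It is strictly diagonally dominant, so the $N$ polynomials $f_a$ are linearly independent.

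We next count the monomials that can occur in them. If such a monomial has degree $m_l$ in block $l$, then $m_l\le T$ and $\sum_lm_l\le TD$. With $\lambda_l=(d/T)(l^{-2}+D^{-1})$, this implies $\sum_l\lambda_lm_l\le3d$. Summing $\exp(3d-\sum_l\lambda_lm_l)$ over all monomials therefore gives
$$
N\le e^{3d}\prod_l(1-e^{-\lambda_l})^{-kr_l}.
$$
Moreover $(1-e^{-\lambda_l})^{-1}\le1+1/\lambda_l\le(1+T/d)(1+\min\{l,D\})^2$. Thus
$$
\log N\le3d+d\log(1+T/d)+2kH(D).
$$
Finally, $1+T/d\le75(s/\eta)^2(\log N)/d$, and $d\log((\log N)/d)\le\frac12\log N$. Rearranging proves (7). ∎

### 3.3 Correlation with the Noise

Condition on the observed indices, and put $\xi_i=y\langle i\rangle-\varphi_{x\langle i\rangle}$. For a set $\mathcal F$ containing $\varphi$, define
$$
Z_{\mathcal F}(s)=\sup\big\{\langle\xi,\psi-\varphi\rangle_n:\psi\in\mathcal F,\ \|\psi-\varphi\|_n\le s\big\}.
$$

**Proposition 3.4.** *For $\varphi\in\mathcal K_k$ and $\varphi\in\mathcal T_k$, respectively, and all $s>0$,*
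$$
\mathbb EZ_{\mathcal C_k}(s)\le\sigma\sqrt{2(1+s)\tau},\qquad 
\mathbb EZ_{\mathcal N_k}(s)\le C\sigma s\sqrt{kH(1+\log_+s^{-2})/n}.
$$

*Proof.* Let $W=\max_{b\in\mathcal S_1}\langle\xi,b\rangle_n/\|b\|_n$, with $0/0=0$. Then $W\ge0$, and the finite class bound gives $\mathbb EW\le\sigma\sqrt{2\rho/n}$. Write $\psi\in\mathcal C_k$ as $\sum_ba_bb$, with $a_b\ge0$ and $\sum_ba_b=k$. Each $b$ has 0-1 entries, so $\sum_ba_b\|b\|_n^2$ is the empirical mean of $\psi$. This mean is at most $1+s$ when $\|\psi-\varphi\|_n\le s$. By Cauchy-Schwarz,
$$
\langle\xi,\psi\rangle_n\le W\sum_ba_b\|b\|_n\le W\sqrt{k(1+s)}.
$$
The first claim follows because $\mathbb E\langle\xi,\varphi\rangle_n=0$.

For the second, Hoeffding's lemma shows that the process has sub-Gaussian increments in the metric $\sigma\|\cdot\|_n/\sqrt n$. Dudley's bound is $C\sigma n^{-1/2}\int_0^s\sqrt{\log M(\eta)}\,d\eta$, where $M(\eta)$ is the packing number in $\|\cdot\|_n$. Insert Proposition 3.3 and use $H\ge\rho\log2$. ∎

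## 4 Tensor Completion

Let $\ell(\psi)=\frac1n\sum_i(y\langle i\rangle-\psi_{x\langle i\rangle})^2$. We consider two ways to fit a sample.

* A **convex fit** minimizes $\ell$ over $\mathcal C_k$ to additive tolerance $k\rho/n$. This is the program of Bugg et al. with $\lambda=k\mu$.
* A **grid fit** minimizes $\ell$ over $\mathcal N_{k,q}$, for any integer $q\ge n/(k\rho)$.

When a fit is applied to a subsample, $n$ is replaced by the size of that subsample and no other data are used. We analyze both fits together, using the following notation.

| Case | Target | Fit | $\mathcal F$ | $\alpha$ |
|---|---|---|---|---|
| (a) | $\varphi\in\mathcal K_k$ | convex | $\mathcal C_k$ | $\sigma\sqrt\tau$ |
| (b) | $\varphi\in\mathcal T_k$ | grid | $\mathcal N_k$ | $\sigma^2kH(L)/n$ |

In both cases $n\alpha$ is nondecreasing in $n$. The final estimate averages clipped fits, and it requires no knowledge of $P$ or $\sigma$.

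> **Algorithm 1 (Clipping and Averaging).**
> 1. If $\tau>2/3$, return $0$. Otherwise set $J=\lfloor\log_{3/2}(1/\tau)\rfloor$ and $n_j=\lfloor(n/4)(2/3)^j\rfloor$ for $j\in[J]$.
> 2. Fix pairwise disjoint sets $I_{j,0},I_{j,1}\subseteq[n]$, each of size $n_j$, for $j\in[J]$.
> 3. For each $a\in\{0,1\}^J$, compute a fit $\psi^a$ to the observations in $I_a=\bigcup_jI_{j,a_j}$.
> 4. Return $\widehat\psi=2^{-J}\sum_a\overline{\psi^a}$.

The sets exist because $2\sum_jn_j\le n$. Also $(n/4)(2/3)^J\ge k\rho/4\ge1$, so $n_j\ge(n/8)(2/3)^j$.

### 4.1 Statistical Guarantees

We first bound the error of one fit on its own sample.

**Proposition 4.1.** *In either case, for every $u\ge1$, the fit $\psi$ satisfies*
$$
\|d_\psi\|_n^2\le C(\alpha+\tau+\sigma^2u/n)
$$
*with probability at least $1-e^{-u}$.*

*Proof.* Both fits satisfy $\ell(\psi)\le\ell(\varphi)+\tau$. For the grid fit, this holds because $q$-rounding the factors of $\varphi$ gives expected loss at most $\ell(\varphi)+1/q$, by Proposition 2.1. With $\Delta=\|\psi-\varphi\|_n$, it follows that
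$$
\|d_\psi\|_n^2\le\Delta^2\le2\langle\xi,\psi-\varphi\rangle_n+\tau. \tag{8}
$$
This settles the case $\sigma=0$. Since $d_\psi\le1$, we may also assume $\alpha\le1$.

Set $s_0^2=C_0(\alpha+\tau+\sigma^2u/n)$ for a large absolute constant $C_0$. We claim that $\mathbb EZ_{\mathcal F}(s)\le s^2/32$ for $s\ge s_0$. In case (a), Proposition 3.4 gives the bound $2\alpha\max\{1,s\}$, and $\alpha\le\min\{s^2/C_0,\,s/\sqrt{C_0}\}$. In case (b), we have $s^2\ge3(\alpha+\tau)\ge\omega$, so the bound is at most $Cs\sqrt\alpha\le Cs^2/\sqrt{C_0}$. This proves the claim.

The variable $Z_{\mathcal F}(s)$ is convex and $(s/\sqrt n)$-Lipschitz in $\xi$. Convex concentration gives
$$
\Pr\big(Z_{\mathcal F}(s)>s^2/16\big)\le\exp\big(-ns^2/(2^{13}\sigma^2)\big).
$$
So, outside an event of probability at most $\sum_{j\ge1}e^{-4^ju}\le e^{-u}$, we have $Z_{\mathcal F}(s)\le s^2/16$ for all $s=2^js_0$ with $j\ge1$. If $\Delta>s_0$, one of these radii satisfies $s/2<\Delta\le s$. Then (8) gives $s^2/4<s^2/8+\tau$, which is impossible for large $C_0$. ∎

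Averaging transfers this bound to the population with only a constant loss.

**Theorem 4.2.** *Assume (1) and let $\delta\in(0,1)$. In the original units, each of the following holds with probability at least $1-\delta$.*

*(a) If $\|\varphi\|_+\le k\mu$, and in particular if $\operatorname{rank}_+(\varphi)\le k$, then Algorithm 1 with convex fits satisfies*
$$
\|\widehat\psi-\varphi\|_P^2\le C\Big[\mu\sigma\sqrt{\frac{k\rho}n}+\frac{\mu^2k\rho}n+\frac{(\mu+\sigma)^2\log(e/\delta)}n\Big].
$$

*(b) If $\operatorname{rank}_+(\varphi)\le k$, then Algorithm 1 with grid fits satisfies*
$$
\|\widehat\psi-\varphi\|_P^2\le C\Big[\frac{\sigma^2kH(L)}n+\frac{\mu^2k\rho}n+\frac{(\mu+\sigma)^2\log(e/\delta)}n\Big].
$$

*Both bounds also hold in expectation with the last term omitted.*

*Proof.* Take $\mu=1$. The error never exceeds one, so we may assume $\tau\le2/3$ and $\alpha\le1$. Fix $u\ge1$, write $|X|_u=(\mathbb E|X|^u)^{1/u}$, and put
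$$
\Gamma=n\alpha+k\rho+(1+\sigma^2)u.
$$
If $X\ge0$ and $\Pr(X>A+Bt)\le2e^{-t}$ for all $t\ge1$, then $|X|_u\le A+CBu$. By Proposition 4.1 and the monotonicity of $n\alpha$, the total training errors $T_a=\sum_{i\in I_a}d_{\psi^a}(x\langle i\rangle)^2$ therefore satisfy $|T_a|_u\le C\Gamma$.

For a binary string $b$ of length at most $J$, let $V_b$ be the average of $d_{\psi^a}$ over all $a$ that begin with $b$. Let $A_j$ be the maximum of $\big|\|V_b\|_P^2\big|_u$ over strings of length $j$. Then $A_J\le1$, and $|\widehat\psi-\varphi|\le V_\emptyset$ entrywise.

Take $b$ of length $j-1$. No fit contributing to $V_{b1}$ uses $I_{j,0}$, while every fit contributing to $V_{b0}$ does. Condition on the observations outside $I_{j,0}$, and apply Proposition 3.2 to that set with $w=V_{b1}$. Averaging over the strings $a$ that begin with $b0$ gives
$$
\langle V_{b1},V_{b0}\rangle_P\le\tfrac15\|V_{b1}\|_P^2+\frac5{n_j}\operatorname{avg}_aT_a+Y,\qquad |Y|_u\le\frac{C\Gamma}{n_j}.
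$$
Since $V_b=(V_{b0}+V_{b1})/2$, expanding the square and using Minkowski's inequality yields
$$
A_{j-1}\le\big(\tfrac14+\tfrac14+\tfrac1{10}\big)A_j+\frac{C\Gamma}{n_j}=\tfrac35A_j+\frac{C\Gamma}{n_j}.
$$
We have $n_j\ge(n/8)(2/3)^j$ and $(3/5)^J\le(2/3)^J\le3\tau/2$. Iterating the recursion gives
$$
A_0\le(3/5)^J+\frac{C\Gamma}n\sum_{j\ge1}(9/10)^j\le\frac{C\Gamma}n.
$$
By Markov's inequality, the error exceeds $eA_0$ with probability at most $e^{-u}$. Take $u=\log(e/\delta)$. For the expectation bounds, take $u=1$ and note that $(1+\sigma^2)/n\le C(\tau+\alpha)$. ∎

Fewer fits suffice for slightly weaker conclusions. Part (ii) below uses the rule studied for classification by Aden-Ali et al. (2024) and Rawal and Zhivotovskiy (2026), and for noiseless regression by Høgsgaard et al. (2026).

**Corollary 4.3.** *(i) If $\|\varphi\|_+\le k\mu$, then with probability at least $1-\delta$, a single clipped convex fit to all the data has error at most*
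$$
C\mu(\mu+\sigma)\sqrt{(k\rho+\log(e/\delta))/n}.
$$
*(ii) For $n\ge3$, the entrywise median of three clipped fits to disjoint samples of size $\lfloor n/3\rfloor$ satisfies the expectation bounds of Theorem 4.2.*

*Proof.* For (i), apply (6) to the functions $d_\psi^2$. By Proposition 3.1, the expectation in (6) is at most $10\sqrt\tau$. Adding Proposition 4.1 bounds the error by $C(\beta+\beta^2)$ with probability at least $1-2e^{-u}$, where $\beta=(1+\sigma)\sqrt{(k\rho+u)/n}$. The error is also at most one, so it is at most $C\beta$.

For (ii), let $d^1,d^2,d^3$ be the three error tensors, and put $w=\mathbb Ed^1$. Taking expectations in Propositions 3.2 and 4.1 gives
$$
\|w\|_P^2=\mathbb E\langle w,d^1\rangle_P\le\tfrac15\|w\|_P^2+C(\alpha+\tau+\sigma^2/n).
$$
At each entry, two of the three errors are at least as large as the error of the median. The squared error of the median is thus at most $d^1d^2+d^1d^3+d^2d^3$, whose expected $P$-mean is $3\|w\|_P^2$. The term $\sigma^2/n$ is absorbed as before. ∎

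### 4.2 Lower Bounds

Let $\mathsf M_n(\mathcal T)=\inf_{\widehat\psi}\sup\mathbb E\|\widehat\psi-\varphi\|_P^2$, where the supremum is over $\varphi\in\mathcal T$ and all distributions satisfying (1).

Our noisy examples use $y\in\{b-\sigma/2,\,b+\sigma/2\}$ with mean $b+t$, where $0\le t\le\sigma/2$. This law obeys the noise bound in (1). Bounding Kullback-Leibler divergence by $\chi^2$-divergence gives
$$
\mathrm{KL}(\text{mean }b+t\ \|\ \text{mean }b)\le4t^2/\sigma^2. \tag{9}
$$
Suppose $\mathcal T$ realizes every pattern in $\{b,b+t\}^N$ on some $N$ entries. Then
$$
t^2\le\min\Big\{\frac{\sigma^2}4,\frac{\sigma^2N}{8n}\Big\}\quad\Longrightarrow\quad\mathsf M_n(\mathcal T)\ge\frac{t^2}{16}. \tag{10}
$$
To see this, take $P$ uniform on those entries. By (9) and Pinsker's inequality, patterns differing in one entry produce samples at total variation distance at most $1/2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) then gives (10).

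**Theorem 4.4.** *If $k\le\prod_{l\text{ even}}r_l$, then for all $n\ge1$ and $\sigma\ge0$,*
$$
\mathsf M_n(\mathcal T_k)\ge c\min\big\{1,\ \tau+\sigma^2kH(L)/n\big\}.
$$
*Together with Theorem 4.2(b), this proves (4).*

*Proof.* It suffices to treat $\omega\le1$. Indeed, $\mathsf M_n$ is nonincreasing in $n$, and at $n=\lceil(1+\sigma)^2k\rho\rceil$ the claimed bound is already at least a positive constant.

Call the odd-numbered modes *free*, and write $r'_i=r_{2i-1}$ and $x'_i=x_{2i-1}$. Fix distinct values $z_1,\ldots,z_k$ of $(x_2,x_4,\ldots)$. We use tensors of the form
$$
\varphi_x=a\sum_{j=1}^k\mathbf 1\{(x_2,x_4,\ldots)=z_j\}\prod_i\theta^{(j,i)}_{x'_i},\qquad \theta^{(j,i)}\in\{1\}\times[0,1]^{r'_i-1}, \tag{11}
$$
where $a\in[0,1]$. They all belong to $\mathcal T_k$. Let $x^0$ be the index with even coordinates $z_1$ and all free coordinates equal to one. Its entry is always $a$.

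*Step 1: The parameter count.* Take $a=1$. Consider the entries whose even coordinates equal some $z_j$ and which have exactly one free coordinate different from one. There are $N=k\sum_i(r'_i-1)$ of them, where $k\rho/4\le N\le n$. They can be assigned arbitrary values in $[0,1]$.

Give each of these entries probability $1/(2n)$, and put the remaining mass on $x^0$. Assign them independent uniform values in $\{0,1\}$ and use no noise. Each entry is unobserved with probability at least $1/2$, and in that event its conditional variance is $1/4$. Thus $\mathsf M_n(\mathcal T_k)\ge N/(16n)$.

This finishes the proof if $\sigma=0$, so assume $\sigma>0$. Applying (10) to the same entries, with $b=0$ and $t^2=\sigma^2N/(8n)\le1$, we conclude that
$$
\mathsf M_n(\mathcal T_k)\ge c(1+\sigma^2)\tau. \tag{12}
$$

*Step 2: Grouping the modes.* Put $m=\lfloor L\rfloor$. Split the free modes into consecutive groups of size $m$, allowing the last group to be shorter. Let $\operatorname{pos}(i)\in[m]$ be the position of $i$ in its group, and define
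$$
N_G=\sum_{i\in G}(r'_i-1),\qquad E_G=\sum_{i\in G}(r'_i-1)\log\operatorname{pos}(i).
$$
Call a group *rich* if $E_G\ge12N_G$.

For every $I$ we have $\sum_{i\le I}\log\operatorname{pos}(i)\ge\frac14\sum_{i\le I}\log\min\{i,m\}$. For $I\le m$ the two sums agree, and for $I>m$ we use $\lfloor I/m\rfloor\log m!\ge(I/4)\log m$. The weights $r'_i-1$ are nonincreasing, so summation by parts gives the same comparison for the weighted sums. Since $L\le2m$,
$$
H(L)\le2\sum_ir'_i\log(3\min\{i,m\})\le3\rho+16\sum_GE_G\le195\rho+16\sum_{G\text{ rich}}E_G. \tag{13}
$$

*Step 3: A packing for each rich group.* Let $\nu_i$ be the distribution on $[r'_i]$ that gives mass $1/2$ to the first index and is uniform on the rest. Put $\nu_G=\bigotimes_{i\in G}\nu_i$. Choose a maximal family of tuples $(\theta^{(i)})_{i\in G}$, with factors as in (11), such that any two satisfy
$$
\sum_{i\in G}\frac{\|\theta^{(i)}-\tilde\theta^{(i)}\|_2^2}{r'_i-1}\ge1.
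$$
By maximality, the corresponding ellipsoids cover $[0,1]^{N_G}$. The unit ball in $\mathbb R^{N}$ has volume at most $(18/N)^{N/2}$, and $N_G\ge\operatorname{pos}(i)(r'_i-1)$ for $i\in G$. Each ellipsoid thus has volume at most $18^{N_G/2}e^{-E_G/2}$, and the family has at least $18^{-N_G/2}e^{E_G/2}$ members.

Each product $v=\bigotimes_{i\in G}\theta^{(i)}$ has $\|v\|_{\nu_G}^2\in[2^{-|G|},1]$. Divide this range into $|G|\le N_G$ dyadic intervals. One of them, say $[w_G,2w_G]$, contains the squared norms of at least $e^{E_G/2-5N_G/2}\ge e^{E_G/4}$ products. Keep exactly $M_G=\lceil e^{E_G/4}\rceil$ of these. Then
$$
w_G\ge2^{-m},\qquad M_G\ge16,\qquad E_G/4\le\log M_G\le N_G\log m.
$$

To see that these products are separated, apply Lagrange's identity in $L^2(\nu_i)$ and keep only the terms involving the first index. The factors have norm at most one, so the squared sine of the angle between $\theta^{(i)}$ and $\tilde\theta^{(i)}$ is at least $\|\theta^{(i)}-\tilde\theta^{(i)}\|_2^2/(4(r'_i-1))$. Cosines multiply under tensor products. Hence distinct products have squared cosine at most $e^{-1/4}$, and
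$$
\|v-\tilde v\|_{\nu_G}^2\ge(1-e^{-1/4})w_G\ge w_G/5. \tag{14}
$$

*Step 4: Combining the groups.* Set $a=\min\{1,\sigma/2\}$. A *cell* is a pair $(j,G)$ with $j\in[k]$ and $G$ rich. To sample from this cell, set the even coordinates to $z_j$, draw the coordinates in $G$ from $\nu_G$, and set the other free coordinates to one. Let $P$ select the cell with probability
$$
\pi_G=\frac{\sigma^2\log M_G}{32\,na^2w_G},
$$
and put the remaining mass on $x^0$. This is a distribution, because $\sigma^2/a^2\le4(1+\sigma)^2$ and $m\le1+\log(1/\omega)$ imply
$$
k\sum_G\pi_G\le\frac{\omega\,2^m\log m}8\le\frac{\omega e^m}8<1.
$$

For each cell, choose the factors $(\theta^{(j,i)})_{i\in G}$ independently and uniformly from the $M_G$ retained tuples. Set all remaining factors to the all-ones vector, and use the noise in (9) with $b=0$. On a given cell, $\varphi$ equals $av$ and does not depend on the choices made for other cells.

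Fix one cell. Reveal to the estimator the choices for all other cells, as well as the cell from which each observation was drawn. Compare the law of the data with the law in which observations from the fixed cell have mean zero. By (9), the divergence is at most
$$
n\pi_G\cdot8a^2w_G/\sigma^2=\tfrac14\log M_G.
$$
This also bounds the mutual information between the data and $v$. By Fano's inequality, any guess of $v$ is wrong with probability at least $3/4-\log2/\log M_G\ge1/2$.

Apply this to the guess for which $av$ is nearest to the restriction of $\widehat\psi$ to the cell. By (14), the cell contributes at least $\pi_Ga^2w_G/40=\sigma^2\log M_G/(1280n)$ to the Bayes risk. Summing over cells gives
$$
\mathsf M_n(\mathcal T_k)\ge c\,\frac{\sigma^2k}n\sum_{G\text{ rich}}E_G.
$$
Combining this with (12) and (13) proves the theorem. ∎

**Remark 4.5.** The construction explains why $H$ is truncated at $L$. A group of $m$ equal modes gains a factor $\log m$ in entropy, but its products may have squared norm as small as $2^{-m}$. The sample can compensate for this only while $m$ is of order $L$ or less.

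By Theorem 4.4, convex fits are already minimax optimal over $\mathcal T_k$ when $\sigma\le\sqrt\tau$. For larger noise, the square root in (3) cannot be removed under the norm assumption alone.

**Proposition 4.6.** *If $3k/r_2\le\sigma\sqrt\tau\le1$, then $\mathsf M_n(\mathcal K_k)\ge c\min\{1,\sigma\sqrt\tau+\tau\}$.*

*Proof.* Put $\beta=\sigma\sqrt\tau$. Since $k\le r_2$ and $\mathcal T_k\subseteq\mathcal K_k$, Theorem 4.4 gives the bound $c\min\{1,\tau\}$. It remains to prove the bound $c\beta$ when $\sigma\ge\sqrt\tau$.

Choose an odd integer $m\in[1/\beta,3/\beta]$, so that $km\le r_2$. Call the values of $x_2$ *rows*. Call a value of the other coordinates a *column* if exactly one of them differs from one. There are at least $\rho/4$ columns. On this matrix of entries, every product of a set of rows and a set of columns is the trace of a box.

Fix $m$ rows and a sign matrix $(s_{ih})$ on them. Draw uniform signs $\epsilon_i$, and form a box from the rows with $\epsilon_i=1$ and the columns with $\sum_i\epsilon_is_{ih}>0$. Its mean at $(i,h)$ is $(1+\kappa s_{ih})/4$, where $\kappa=\mathbb E|\sum_i\epsilon_i|/m\ge(3m)^{-1/2}$ by Khintchine's inequality.

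Adding $k$ such means, supported on disjoint sets of rows, gives an element of $\mathcal K_k$. By convexity, $\mathcal K_k$ realizes every pattern in $[(1-\kappa)/4,(1+\kappa)/4]^N$ on $N\ge mk\rho/4$ entries. Now apply (10) with $b=1/4$ and $t^2=\beta/144$. This is allowed because $\kappa^2/16\ge\beta/144$, $\sigma^2\ge\beta$, and $\sigma^2N/(8n)\ge m\beta^2/32\ge\beta/32$. ∎

### 4.3 Numerical Computation

When $\tau\le2/3$, Algorithm 1 computes $2^J\le(n/k\rho)^2$ fits. Corollary 4.3 needs only one or three.

Each convex fit is an instance of the problem solved by Bugg et al. Their weak separation oracle, which has $\rho$ binary variables, applies without change. So does their linear convergence guarantee for the blended conditional gradients method of Braun et al. (2019). Clipping and averaging are performed entry by entry at prediction time and require no oracle calls.

A grid fit is one mixed-integer linear program. Take $B=\lceil\log_2(1+n/k\rho)\rceil$ and $q=2^B-1$, and represent each factor entry by $B$ bits. The product $z'$ of a variable $z\in[0,1]$ and a bit $\beta$ is described exactly by
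$$
0\le z'\le\beta,\qquad z+\beta-1\le z'\le z.
$$
The loss is an affine function of $O(nk^2)$ products of at most $2p$ factor entries. Building each product one factor at a time gives a formulation with $k\rho B$ binary variables and $O(nk^2pB)$ continuous variables and constraints. We do not claim polynomial running time for either fit.

## 5 Conclusion

Clipping makes the 0-1 polytope approach to nonnegative tensor completion optimal in its dependence on the rank, and averaging makes it minimax optimal for noiseless data. At general noise levels the minimax rate is (4), whose excess over the parameter count is at most doubly logarithmic in $n/k\rho$. Two questions remain open. One is whether (4) can be reached at every noise level using only the original separation oracle. The other is whether uniform sampling, which our lower bounds do not address, allows a smaller rate.
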